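\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{{\mathbb E}}
\newcommand{\e}{\mathbf e}
\newcommand{\Rk}{\mathcal R}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Minimax estimation of a periodic mean]{Minimax estimation of the periodic mean of a fractional Ornstein-Uhlenbeck process at an arbitrary sampling step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate the periodic function in the drift of a non-ergodic or ergodic fractional Ornstein-Uhlenbeck process with Hurst index $H\in[\frac12,1)$ from observations at times $0,\Delta,\dots,n\Delta$. The function ranges over a Sobolev ball of order $\beta>0$, and the mean reverting parameter is unknown. We find the order of the minimax risk uniformly in $n$ and in bounded $\Delta$. For a fixed irrational step we prove that long memory costs nothing in estimating the centred function, in the sense that the risk is asymptotic to Pinsker's bound for independent errors of the same variance, if and only if $q^{\kappa}\operatorname{dist}(q\Delta,\mathbb Z)\to\infty$, where $\kappa=\min\{2\beta+3,1/(2H-1)\}$. We also compute the exponent of the risk at the exceptional steps. In the non-ergodic case and for almost every step, one estimator attains the exact constant without knowledge of the Hurst index, the volatility or the smoothness.
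\end{abstract}

\maketitle

\section{Introduction}
Seasonal phenomena with long memory are often modelled by the equation
\[dX_t=(L(t)+\alpha X_t)\,dt+\sigma\,dB^H_t,\]
where $L$ has period one and $B^H$ is a fractional Brownian motion (fBm), the centred Gaussian process with $B_0^H=0$ and $\E(B^H_t-B^H_s)^2=|t-s|^{2H}$. One speaks of the ergodic case if $\alpha<0$ and of the non-ergodic case if $\alpha>0$.

Inference for this equation has mainly been developed for a continuous record on $[0,T]$ and for $L$ in a known space of finite dimension. The ergodic case is treated in \cite{DFK} for $H=\frac12$ and in \cite{DFW,BESV} for $H>\frac12$. The non-ergodic case is due to Shevchenko and Woerner \cite{SW}, see also \cite{BEF,Sh}. In general the coefficients of $L$ are estimated at the slow rate $T^{1-H}$. However, it was discovered in \cite{SW} that the coefficient of a function with integral zero is estimated at the rate $\sqrt T$, whatever the value of $H$. This suggests that long memory only obscures the level $\int_0^1L$, and that the seasonal profile $L^\circ=L-\int_0^1L$ is immune to it.

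We ask whether this immunity persists when the profile is an unknown function and the process is observed at discrete times $j\Delta$, $0\le j\le n$. There is a reason for doubt. Long memory is a pole of the spectral density at frequency zero, and the rate $\sqrt T$ arises because the harmonics of $L^\circ$ stay away from that pole. Sampling moves the $k$th harmonic to the frequency $\rho_k=\operatorname{dist}(k,\Delta^{-1}\mathbb Z)$, and these frequencies return arbitrarily close to zero.

Our first result holds uniformly over all sample sizes and all bounded steps. Let $T=n\Delta$, let $h$ be the longest gap between the sampling times modulo one, and let $K_*$ be the least integer $K\ge1$ with
\[K^{2\beta}\sum_{k=1}^K\frac{k^2\,(\rho_k+1/T)^{1-2H}}{(1+\rho_k+1/T)^2}\ge T.\]
Then the minimax squared $L^2$-risk for $L^\circ$ over a Sobolev ball of order $\beta$ is of order $\max(h,1/K_*)^{2\beta}$. In particular, a continuous record gives the rate $T^{-\beta/(\beta+1-H)}$, and discrete data match it exactly when $\Delta=O(T^{-1/(2\beta+2-2H)})$. For a fixed step with irrationality exponent $1+\nu$, the risk along the least favourable sample sizes is
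\[n^{-2\beta/\max\{2\beta+3,\ 2\beta+2+(2H-1)\nu,\ \nu\}+o(1)}.\]
The middle term describes a resonance between the step and the long memory, which has no counterpart for Brownian noise.

Our second result characterises the steps at which the immunity is perfect, that is, at which the risk is asymptotically the same as for independent errors of equal variance, constant included. The remaining steps form a set of Hausdorff dimension $\max\{2-1/H,\,1/(\beta+2)\}$. Thirdly, in the non-ergodic case and for almost every step, we attain the constant without knowing $H$, $\sigma$ or the Sobolev ball.

Several related facts are known in regression. Long memory slows down estimation under an ordered fixed design \cite{HH}, whereas under an independent random design the centred regression function keeps its usual rate \cite{Ef,KR}. Our results show when a rotation of the circle can replace this randomisation. Periodic functions are estimated from irregularly spaced data with independent errors in \cite{HRR}, and from high-frequency data with semimartingale noise in \cite{KP}. Closest in spirit is the work of Johnstone and Raimondo \cite{JR}, who used continued fractions to obtain minimax rates in boxcar deconvolution for badly approximable and for almost all widths. Their small divisors are the eigenvalues of an operator in a diagonal white noise model. Ours come from the memory of the noise, and the model is not diagonal. The exact constants build on the method of Pinsker \cite{Pi}, and the adaptive estimator on blockwise shrinkage \cite{EP,CT}.

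Section \ref{sec:set} fixes the model and the notation, and Section \ref{sec:con} defines the estimators. The bounds on the design and the noise are derived in Section \ref{sec:aux}. The main theorems are stated and proved in Section \ref{sec:main}. Two arithmetic estimates are deferred to the Appendix.

\section{Setting}\label{sec:set}
Let $B^H$ be a two-sided fBm with $H\in[\frac12,1)$ and put $\gamma:=2H-1\in[0,1)$. For $\sigma>0$ and $x_0\in\mathbb R$ consider
\[X_t=x_0+\int_0^t(L(s)+\alpha X_s)\,ds+\sigma B^H_t.\]
The unknown $\alpha$ lies in a compact interval $A$ with $0\notin A$, and $\alpha_*$ is the point of $A$ nearest to zero. We write $\e(x)=e^{2\pi ix}$ and $\|x\|=\operatorname{dist}(x,\mathbb Z)$. A $1$-periodic function $\phi$ has Fourier coefficients $\phi_k$, norm $\|\phi\|_2$ in $L^2([0,1])$ and centred part $\phi^\circ=\phi-\phi_0$. Its parts with frequencies $|k|\le K$ and $|k|>K$ are $\phi_{\le K}$ and $\phi_{>K}$. For $\beta,R>0$ the real function $L$ ranges over
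\[\mathcal W=\Big\{L:\ |L_0|\le R,\ \ \mathcal E(L):=\sum_{k\ne0}|2\pi k|^{2\beta}|L_k|^2\le R^2\Big\}.\]

We observe $X$ at $t_j=j\Delta$, $0\le j\le n$, where $0<\Delta\le\Delta_0$ and $T:=n\Delta\ge2+2\Delta_0$. The minimax risks are
\[\Rk=\inf_{\hat L}\sup_{\alpha\in A,\,L\in\mathcal W}\E\|\hat L-L^\circ\|_2^2,\qquad
\Rk^{\rm tot}=\inf_{\hat L}\sup_{\alpha\in A,\,L\in\mathcal W}\E\|\hat L-L\|_2^2.\]
The constants in $\lesssim$ and $\asymp$ depend only on $H,\sigma,\beta,R,A,x_0,\Delta_0$. When $\Delta$ is said to be fixed, they may also depend on $\Delta$.

Let $m$ be the periodic solution of $m'-\alpha m=L$, so that $m_k=L_k/(2\pi ik-\alpha)$. Define
\[U_t=-\sigma\int_t^\infty e^{\alpha(t-s)}dB^H_s\quad(\alpha>0),\qquad U_t=\sigma\int_{-\infty}^te^{\alpha(t-s)}dB^H_s\quad(\alpha<0).\]
In both cases $dU=\alpha U\,dt+\sigma\,dB^H$, and therefore
\begin{equation}\label{eq:dec}
X_t=Y_t+e^{\alpha t}(x_0-Y_0),\qquad Y:=m+U.
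\end{equation}
The process $U$ is stationary and Gaussian with $\E U_tU_0=\int_{\mathbb R}\e(t\xi)g_\alpha(\xi)d\xi$, where
\[g_\alpha(\xi)=\sigma^2\Gamma(2H+1)\sin(\pi H)\frac{|2\pi\xi|^{-\gamma}}{\alpha^2+4\pi^2\xi^2},\qquad v_\alpha:=\E U_0^2=\frac{\sigma^2H\Gamma(2H)}{|\alpha|^{2H}};\]
see \cite{CKM}, and reverse time for $\alpha>0$. Put $|\xi|_\Delta=\|\xi\Delta\|/\Delta$ and $\mathbb T_\Delta=[-\frac1{2\Delta},\frac1{2\Delta}]$. The sequence $(U_{t_j})$ has on $\mathbb T_\Delta$ the spectral density
\begin{equation}\label{eq:F}
F(\xi)=\sum_{p\in\mathbb Z}g_\alpha(\xi+p/\Delta)\asymp w(|\xi|_\Delta),\qquad w(r):=r^{-\gamma}(1+r)^{-2}.
\end{equation}
Indeed, on $\mathbb T_\Delta$ the terms with $p\neq0$ add up to $O(\Delta^{2+\gamma})=O(w(\frac1{2\Delta}))$. For fixed $\Delta$ we use the $1$-periodic version $f(x)=\Delta^{-1}F(x/\Delta)$, which satisfies
\[\int_0^1f=v_\alpha,\qquad f(x)\asymp\|x\|^{-\gamma},\qquad|f'(x)|\lesssim\|x\|^{-1-\gamma}.\]

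Let $h$ be the length of the longest open arc of $\mathbb R/\mathbb Z$ containing none of $t_0,\dots,t_{n-1}$. Note that $1/n\le h\le\Delta$. Finally, set $\rho_k=|k|_\Delta$, $r_k=\rho_k+1/T$ and
\[V(K)=\frac1T\sum_{k=1}^Kk^2w(r_k),\qquad K_*=\min\{K\ge1:\ V(K)\ge K^{-2\beta}\}.\]

\section{Construction of the estimators}\label{sec:con}
By \eqref{eq:dec} the data form a regression on the circle, disturbed by one exponential term. We remove this term, fit $m$ by least squares and then use $L=m'-\alpha m$.

Let $\ell=\lceil1/\Delta\rceil\le n/2$ and $\tau=\ell\Delta\in[1,1+\Delta_0]$. In the non-ergodic case we set
\[\hat\alpha\in\operatorname*{argmin}_{a\in A}|X_{T-\tau}-e^{-a\tau}X_T|,\qquad\hat Y_t=X_t-e^{\hat\alpha(t-T)}X_T.\]
In the ergodic case we set $\hat Y=X$. For a function $y$ write
\[\|y\|_n^2=\frac1n\sum_{j=0}^{n-1}|y(t_j)|^2,\quad c_k(y)=\frac1n\sum_{j=0}^{n-1}y(t_j)\e(-kt_j),\quad D(\xi)=\frac1n\sum_{j=0}^{n-1}\e(\xi t_j).\]
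Let $\Pi_Ky$ be the trigonometric polynomial of degree at most $K$ closest to $y$ in $\|\cdot\|_n$. Its coefficient vector is $G^{-1}c(y)$, where $G=(D(l-k))_{|k|,|l|\le K}$. This matrix will be invertible whenever it is used. Below the Nyquist frequency we first apply the filter
\[\nabla y(t)=\Delta^{-1}(y(t+\Delta)-y(t))-y(t).\]
It multiplies $\e(\xi t)$ by $\mu(\xi)=\Delta^{-1}(\e(\Delta\xi)-1)-1$, and
\begin{equation}\label{eq:mu}
|\mu(\xi)|^2=1+(1+\Delta)\Delta^{-2}|\e(\Delta\xi)-1|^2\asymp(1+|\xi|_\Delta)^2.
\end{equation}
The estimator $\hat m$ of degree $K$ is given by
\[\hat m_k=(\Pi_K\nabla\hat Y)_k/\mu(k)\quad\text{if }2K\Delta\le1,\qquad\hat m=\Pi_K\hat Y\quad\text{if }2K\Delta>1.\]
In the ergodic case $\alpha$ is estimated from the residuals. With
\[Q_n(y)=\frac1{n-\ell}\sum_{j=0}^{n-\ell-1}(y(t_j+\tau)-y(t_j))^2,\qquad Q(a)=\int_{\mathbb R}|\e(\tau\xi)-1|^2g_a(\xi)d\xi,\]
we let $\hat\alpha$ minimise $|Q_n(X-\hat m)^{1/2}-Q(a)^{1/2}|$ over $a\in A$. In both cases
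\[\hat L:=\hat m'-\hat\alpha\hat m.\]

In the non-ergodic case we also define an estimator $\tilde L$ that uses only the data, $\Delta$ and $A$. For large $n$ let $k_0=\lceil e^{\sqrt{\log n}}\rceil$ and $k_{i+1}=k_i+\lceil k_i/\log n\rceil$. Consider the blocks $B=\{k:k_i\le|k|<k_{i+1}\}$ with $k_{i+1}\le n^{1/3}$, and let $J\sim n^{1/3}$ be the largest frequency in them. Let $y$ be the coefficient vector of $\Pi_J\hat Y$ and $\hat v=\|\hat Y-\Pi_J\hat Y\|_n^2$. We put $\tilde m_k=y_k$ for $|k|<k_0$, $\tilde m_k=0$ for $|k|>J$, and
\begin{equation}\label{eq:stein}
\tilde m_B=\Big(1-\Big(1+\frac1{\log n}\Big)\frac{\hat v\,\#B}{n|y_B|^2}\Big)_+y_B,\qquad\tilde L=\tilde m'-\hat\alpha\tilde m,
\end{equation}
where $y_B=(y_k)_{k\in B}$ and $|\cdot|$ is the Euclidean norm.

The next two propositions control the effect of not knowing $\alpha$.

\begin{proposition}\label{p:eta}
Let $\eta=\hat Y-Y$ and $M=1+|Y_0|+|Y_{T-\tau}|+|Y_T|$. Each moment of $M$ is bounded, and
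\[\|\eta\|_n^2\lesssim\frac{M^2}T,\qquad|c_k(\eta)|+|c_k(\nabla\eta)|\lesssim\frac M{T(1+\rho_k)}\quad(k\in\mathbb Z).\]
In the non-ergodic case, moreover, $\E|\hat\alpha-\alpha|\lesssim e^{-\alpha_*T/2}$.
\end{proposition}
\begin{proof}
The moments are bounded because $m$ is uniformly bounded and $U$ is stationary. Let $\alpha>0$. By \eqref{eq:dec}, $X_{T-\tau}-e^{-\alpha\tau}X_T=Y_{T-\tau}-e^{-\alpha\tau}Y_T$. The definition of $\hat\alpha$ thus gives $|X_T||e^{-\hat\alpha\tau}-e^{-\alpha\tau}|\le2M$, so that $|X_T||\hat\alpha-\alpha|\lesssim M$. The Gaussian variable $X_T$ has standard deviation at least $(e^{\alpha T}-1)\sqrt{v_\alpha}$. Hence $P(|X_T|\le e^{\alpha T/2})\lesssim e^{-\alpha T/2}$, and the last claim follows. Furthermore,
\[\eta(t)=X_T\big(e^{\alpha(t-T)}-e^{\hat\alpha(t-T)}\big)-Y_Te^{\alpha(t-T)},\]
so the mean value theorem bounds $|\eta|+|\eta'|+|\eta''|$ on $[0,T]$ by $CMe^{-\alpha_*(T-t)/2}$. For $\alpha<0$ we have $\eta(t)=e^{\alpha t}(x_0-Y_0)$ and the bound $CMe^{-|\alpha_*|t}$.

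Summation gives the bound on $\|\eta\|_n$ and the bound $CM/T$ on both coefficients. Also, the sequences $\eta(t_j)$ and $\nabla\eta(t_j)$ have supremum and total variation $O(M)$, and the partial sums of $\e(-kt_j)$ are at most $1/(2\Delta\rho_k)$ in modulus. Summation by parts yields the bound $CM/(T\rho_k)$.
\end{proof}

\begin{proposition}\label{p:alpha}
In both cases, $\E(\hat\alpha-\alpha)^2\lesssim T^{-1}+\E\|(\hat m-m)^\circ\|_n^2$.
\end{proposition}
\begin{proof}
Only $\alpha<0$ remains to be treated. The derivative of $Q^{1/2}$ is bounded away from zero on $A$, uniformly in $\tau$. Moreover, $Q_n^{1/2}$ is a seminorm that vanishes on constants and is $O(\|\cdot\|_n)$. Therefore
\[|\hat\alpha-\alpha|\lesssim|Q_n(U)-Q(\alpha)|+\|\eta\|_n+\|(\hat m-m)^\circ\|_n.\]
By \eqref{eq:F} the increments $U_{t_j+\tau}-U_{t_j}$ have the bounded spectral density $|\e(\tau\xi)-1|^2F(\xi)$ on $\mathbb T_\Delta$. Their covariance matrix $\Sigma$ thus has operator norm $O(1/\Delta)$. Hence $Q_n(U)$ has mean $Q(\alpha)$ and variance $2\tr(\Sigma^2)/(n-\ell)^2\lesssim1/T$.
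\end{proof}

\section{Auxiliary results}\label{sec:aux}
The first lemma shows that least squares is stable up to a degree of order $1/h$. The comparison with a step function is a device from irregular sampling \cite{Gr}. The feature of a rotation is that all steps can be given comparable lengths, even when the points cluster.

\begin{lemma}\label{l:design}
\begin{enumerate}
\item[(1)] If $\phi$ is periodic and $\phi'\in L^2$, then $\|\phi\|_n\lesssim\|\phi\|_2+h\|\phi'\|_2$.
\item[(2)] If $40\pi Kh\le1$, then $G\ge\frac18\mathrm{Id}$. In particular, $\|\Pi_Ky\|_2^2\le8\|y\|_n^2$.
\item[(3)] There is $q\ge1$ with $\|q\Delta\|\le1/n$ and $h\le2/q$. Conversely, $h\ge1/(2q)$ for every $q\geq1$ with $n\|q\Delta\|\le\frac12$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Dirichlet's theorem, $\Delta=p/q+\delta$ with coprime $p,q$, $1\le q\le n$ and $|\delta|\le1/(qn)$. After reflecting the circle we may assume $\delta\ge0$. For $0\le r<q$ let $n_r\geq1$ be the number of indices $j=r+iq<n$, $i\ge0$. Modulo one, the corresponding points are $rp/q+j\delta$, and they lie in the cell $rp/q+[0,1/q)$. These cells partition the circle, so $h\le2/q$. The arc $((n-1)\delta,1/q)$ contains no point, so $0\le1/q-n\delta\le h$.

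Assign to $j=r+iq$ the arc $E_j=rp/q+(qn_r)^{-1}[i,i+1)$. These arcs partition the circle. Since $|qn_r-n|<q$, their lengths lie in $[\frac1{2n},\frac2n]$, and
\[\Big|j\delta-\frac i{qn_r}\Big|\le\frac jn\Big(\frac1q-n\delta\Big)+\frac r{qn}+\Big|\frac in-\frac i{qn_r}\Big|\le h+\frac2n.\]
Thus every point of $E_j$ is within $5h$ of $t_j$. The step function $\bar\phi=\sum_j\phi(t_j)1_{E_j}$ satisfies $|\phi(t)-\bar\phi(t)|\le\int_{t-5h}^{t+5h}|\phi'|$. Consequently,
\[\|\phi-\bar\phi\|_2\le10h\|\phi'\|_2,\qquad\tfrac12\|\phi\|_n^2\le\|\bar\phi\|_2^2\le2\|\phi\|_n^2.\]
This proves (1). It also proves (2), because $\|\phi'\|_2\le2\pi K\|\phi\|_2$ for polynomials of degree $K$. Finally, if $n\|q\Delta\|\le\frac12$, all points $qt_j$ lie in a half circle. The preimage of the other half under $t\mapsto qt$ consists of empty arcs of length $1/(2q)$.
\end{proof}

\begin{lemma}\label{l:noise}
Let $u_k=\min(r_k^{-\gamma},r_k^{-2})$. For all $k\in\mathbb Z$,
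\[\E|c_k(U)|^2\lesssim u_k/T,\qquad\E|c_k(\nabla U)|^2\lesssim r_k^{-\gamma}/T.\]
If $40\pi Kh\le1$, then
\[\E\|\Pi_KU-c_0(U)\|_2^2\lesssim\frac1T\sum_{k=1}^Ku_k,\qquad\E\|\Pi_K\nabla U-c_0(\nabla U)\|_2^2\lesssim\frac1T\sum_{k=1}^Kr_k^{-\gamma}.\]
\end{lemma}
\begin{proof}
We have $\E|c_k(U)|^2=\int_{\mathbb T_\Delta}|D(\xi-k)|^2F(\xi)d\xi$, where $\int_{\mathbb T_\Delta}|D|^2=1/T$ and $|D(\xi)|\lesssim(1+T|\xi|_\Delta)^{-1}$. The region $|\xi|\ge r_k/2$ contributes $O(w(r_k)/T)$. On its complement $1+T|\xi-k|_\Delta\ge Tr_k/2$, which gives the contribution $O((Tr_k)^{-2}\min(r_k^{1-\gamma},1))$. As $Tr_k\ge1$, both are $O(u_k/T)$.

Since $\Pi_K$ reproduces constants, $\Pi_KU-c_0(U)$ has the coefficient vector
\[G^{-1}\big(c_k(U)-c_0(U)D(-k)\big)_{|k|\le K}.\]
The entry in brackets vanishes for $k=0$, and $\E|c_0(U)D(-k)|^2\lesssim T^{\gamma-1}(Tr_k)^{-2}\le u_k/T$. Lemma \ref{l:design}(2) completes the proof for $U$. The same computations apply to $\nabla U$, whose spectral density is $|\mu|^2F\asymp|\xi|_\Delta^{-\gamma}$.
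\end{proof}

Least squares may move noise from low to high frequencies, where differentiation amplifies it. The next lemma shows that above the Nyquist frequency this does no harm, because the high frequencies already carry a comparable amount of noise.

\begin{lemma}\label{l:double}
For all integers $K\ge0$ we have $\sum_{|k|\le K}(1+\rho_k)^{-2}\lesssim1+K\Delta$. Fix an integer $C_*\ge3$ with $C_*^{1-\gamma}\ge2$. If $2K\Delta\ge1$, then
\[1+K\Delta+\sum_{k=1}^Ku_k\lesssim S:=\sum_{K<k\le C_*K}w(r_k).\]
\end{lemma}
\begin{proof}
The first claim follows by summing $(1+|k-p/\Delta|)^{-2}$ over $k\in\mathbb Z$ and $|p|\le K\Delta+1$.

If $\rho_k\le1$, then $w(r_k)\asymp r_k^{-\gamma}\gtrsim1$. For $\Delta>1$ this applies to every $k$. For $\Delta\le1$ it applies to the integers $\lceil p/\Delta\rceil\in(K,3K]$ with $K\Delta<p\le3K\Delta$, of which there are at least $\lfloor2K\Delta\rfloor\ge K\Delta$. In either case $1+K\Delta\lesssim S$.

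Let $l_1,l_2,\dots$ be the integers in $[1,K]$ with $\rho_l\le1/C_*$, ordered by increasing $\rho_l$, and put $S_0=\sum_ir_{l_i}^{-\gamma}$. By the first claim, the other indices contribute $O(1+K\Delta)$ to $\sum_{k\le K}u_k$. The $C_*$-fold sumset of $\{0,l_1,\dots,l_i\}$ contains at least $C_*i$ positive integers, since $\#(E+E')\ge\#E+\#E'-1$ for finite nonempty sets of integers. Each of them satisfies $k\le C_*K$ and $\rho_k\le C_*\rho_{l_i}\le1$. We can therefore attach to each $i$ in turn $C_*$ new integers $k$ of this kind, for which $r_k\le C_*r_{l_i}$. It follows that
\[2S_0\le C_*^{1-\gamma}S_0\le\sum_{1\le k\le C_*K,\ \rho_k\le1}r_k^{-\gamma}\le S_0+C(1+K\Delta)+CS.\]
Hence $S_0\lesssim S$.
\end{proof}

For the lower bounds let $\Sigma_U$ be the covariance matrix of $(U_{t_j})_{0\le j\le n}$, let $\e_k=(\e(kt_j))_{0\le j\le n}$, and put $I_k=\e_k^*\Sigma_U^{-1}\e_k$. This is the sum of the Fisher informations in $(Y_{t_j})$ for the coefficients of $\cos2\pi kt$ and $\sin2\pi kt$ in $m$.

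\begin{lemma}\label{l:info}
We have $I_k\lesssim T/w(r_k)$ for all $k\ge0$. For fixed $\Delta$ and $\alpha$ we also have $I_k/n\le1/f(k\Delta)+o(1)$, uniformly in $k$.
\end{lemma}
\begin{proof}
Let $(y_j)_{j\in\mathbb Z}$ be any finitely supported extension of $\e_k$. The formula $I_k=\sup_a|a^*\e_k|^2/a^*\Sigma_Ua$, Parseval's identity and the Cauchy-Schwarz inequality give
\begin{equation}\label{eq:ext}
I_k\le\int_{\mathbb T_\Delta}\Big|\Delta\sum_jy_j\e(-\xi t_j)\Big|^2\frac{d\xi}{F(\xi)}.
\end{equation}
Take $y_j=\chi(j/n)\e(kt_j)$ with $\chi\in C_c^\infty(\mathbb R)$ equal to one on $[0,1]$. By Poisson summation the modulus in \eqref{eq:ext} is $O(T(1+T|\xi-k|_\Delta)^{-3})$. Since $|\xi|_\Delta\le r_k(1+T|\xi-k|_\Delta)$, we have $1/F(\xi)\lesssim(1+T|\xi-k|_\Delta)^3/w(r_k)$. Integration proves the first claim. If we extend by zero instead, the right side of \eqref{eq:ext} is $n+1$ times a Fej\'er mean of the continuous function $1/f$ at $k\Delta$. Fej\'er's theorem gives the second claim.
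\end{proof}

Exact constants require a finer description of the least squares fit.

\begin{lemma}\label{l:seq}
Let $\Delta$ be fixed and irrational, and let $J=J_n\geq1$ satisfy
\[\varepsilon_J:=\Big(n\min_{1\le k\le2J}\|k\Delta\|\Big)^{-1}\le\frac12,\qquad\sum_{k=1}^{2J}\|k\Delta\|^{-\gamma}\lesssim J.\]
Then the matrix $G$ of degree $J$ satisfies $\|G-\mathrm{Id}\|_{\rm op}\le\varepsilon_J$, and $\|m_{>J}\|_n^2\lesssim J^{-2\beta-2}$. The coefficients of $\Pi_J\hat Y$ are
\[y_k=m_k+a_k+c_k(U)+z_k,\qquad|k|\le J,\]
where $a$ is deterministic, $|a|^2\lesssim J^{-2\beta-2}$, and $(\E|z|^{2p})^{1/p}\le C_p\,\varepsilon_JJ/n$ for all $p\ge1$.
\end{lemma}
\begin{proof}
The inequality of Montgomery and Vaughan \cite[Theorem 1]{MV} states that
\[\Big|\sum_{k\ne l}\frac{b_k\bar b_l}{\sin\pi(x_k-x_l)}\Big|\le\frac{\sum_k|b_k|^2}{\min_{k\ne l}\|x_k-x_l\|}.\]
We apply it with $x_k=k\Delta$ to the two terms of
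\[\sum_{j=0}^{n-1}\e(jx)=\frac{\e((n-\frac12)x)-\e(-\frac x2)}{2i\sin\pi x}\]
and obtain the bound on $G$. The integer $q$ of Lemma \ref{l:design}(3) exceeds $2J$, so $h\le1/J$. Lemma \ref{l:design}(1) now bounds $\|m_{>J}\|_n$, and with it the coefficient vector $a$ of $\Pi_Jm_{>J}$.

What remains is $z=(G^{-1}-\mathrm{Id})c(U)+G^{-1}c(\eta)$. The first summand is Gaussian. By Lemma \ref{l:noise} its mean square is $O(\varepsilon_J^2(n^\gamma+J)/n)$, and $\varepsilon_Jn^\gamma\le(\varepsilon_Jn)^\gamma\lesssim J$ by assumption. The second summand has squared norm $O(M^2J/n^2)$ by Proposition \ref{p:eta}, and $1/n\le\varepsilon_J$.
\end{proof}

\section{Minimax properties of the estimators}\label{sec:main}
We first determine the order of the risk for all designs and evaluate it for small and for fixed steps. We then turn to the exact constant and to adaptation.

\begin{theorem}\label{th:rate}
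Uniformly in $0<\Delta\le\Delta_0$ and $T\ge2+2\Delta_0$,
\[\Rk\asymp\max\Big(h,\frac1{K_*}\Big)^{2\beta},\qquad\Rk^{\rm tot}\asymp\Rk+T^{2H-2}.\]
These orders are attained by $\hat L^\circ$ and $\hat L$ with $K=\lfloor\min\{(K_*-1)/C_*,\,1/(40\pi h)\}\rfloor$.
\end{theorem}

The three terms have different origins. The gap $h$ measures the part of the period that is never observed, $K_*$ is the frequency at which the accumulated noise overtakes the signal, and $T^{2H-2}$ is the cost of the level.

\begin{proof}
\emph{Upper bounds.} Write $\mathfrak r=\max(h,1/K_*)^{2\beta}$. The definitions of $K$ and $K_*$, together with $V(1)\gtrsim1/T$, give
\[(K+1)^{-2\beta}+V(C_*K)+T^{-1}\lesssim\mathfrak r.\]
Suppose first that $2K\Delta\le1$, so that $\rho_k=|k|$ for $|k|\le K$. With $\phi=\nabla m$,
\begin{equation}\label{eq:three}
\Pi_K\nabla\hat Y-\phi_{\le K}-c_0(\nabla U)=\Pi_K\phi_{>K}+\big(\Pi_K\nabla U-c_0(\nabla U)\big)+\Pi_K\nabla\eta.
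\end{equation}
From \eqref{eq:mu}, $h\le\Delta$ and $\rho_k\le\min(|k|,\frac1{2\Delta})$ we get $(1+h|k|)|\mu(k)|\lesssim|k|$ for $k\neq0$. By Lemma \ref{l:design} the first term on the right has squared norm at most $C\sum_{|k|>K}k^2|m_k|^2\lesssim(K+1)^{-2\beta}$. By Lemma \ref{l:noise} the second has mean squared norm $O(T^{-1}\sum_{k\le K}k^{-\gamma})=O(V(K))$. By Proposition \ref{p:eta} the third has mean squared norm $O(T^{-2})$. Since $|\mu(k)|\asymp1+|k|$ for $|k|\le K$, we conclude that
\begin{equation}\label{eq:mhat}
\E\|(\hat m-m)'\|_2^2\lesssim\mathfrak r,\qquad\E|\hat m_0-m_0|^2\lesssim\mathfrak r+T^{\gamma-1}.
\end{equation}

If $2K\Delta>1$, we use \eqref{eq:three} without $\nabla$ and with $\phi=m$. As $h\lesssim1/K$, the three mean squared norms are at most of order
\[K^{-2\beta-2},\qquad T^{-1}\sum_{k=1}^Ku_k,\qquad T^{-2}(1+K\Delta).\]
By Lemma \ref{l:double} their sum is $O(K^{-2}(K^{-2\beta}+V(C_*K)))$. Differentiation multiplies it by at most $4\pi^2K^2$, so \eqref{eq:mhat} holds again.

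Proposition \ref{p:alpha}, Lemma \ref{l:design}(1) and \eqref{eq:mhat} give $\E(\hat\alpha-\alpha)^2\lesssim\mathfrak r$. Both upper bounds now follow from
\[\hat L-L=(\hat m-m)'-\hat\alpha(\hat m-m)+(\alpha-\hat\alpha)m.\]

\emph{Lower bounds.} Fix $\alpha$. By \eqref{eq:dec} the data are a function of $(Y_{t_j})_{j\le n}$ that does not involve $L$. It therefore suffices to prove lower bounds when this vector is observed.

Some arc $(x,x+h/2)$ contains none of $t_0,\dots,t_n$. Fix a nonzero $\psi\in C_c^\infty(0,\frac12)$ with integral zero, and let $m$ be the periodic extension of $\pm ch^{\beta+1/2}\psi((t-x)/h)$. Then
\[\mathcal E(L)\lesssim c^2h\sum_k|hk|^{2\beta+2}|\hat\psi(hk)|^2\lesssim c^2,\]
where $\hat\psi$ is the Fourier transform. So $L\in\mathcal W$ for small $c$. Both signs produce the same observations, while $\|L^\circ\|_2^2\ge\|m'\|_2^2\gtrsim h^{2\beta}$. Hence $\Rk\gtrsim h^{2\beta}$.

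Next consider the hypercube $m(t)=\sum_{k=1}^{K_*}\pm b_k\cos2\pi kt$ with
\[b_k^2=c\,\frac{K_*^{-2\beta}}{V(K_*)}\,\frac{w(r_k)}T\le c\,\frac{w(r_k)}T.\]
Here $\sum k^2b_k^2=cK_*^{-2\beta}$, so $\mathcal E(L)\lesssim c$. By Lemma \ref{l:info} the Kullback-Leibler divergence between neighbouring vertices is at most $2b_k^2I_k\lesssim c$. For small $c$, Assouad's lemma \cite[Theorem 2.12]{Ts} gives $\Rk\gtrsim\sum k^2b_k^2\gtrsim K_*^{-2\beta}$.

Finally, $\Rk^{\rm tot}\ge\Rk$ and $I_0\lesssim T^{2-2H}$. The two constant functions $m=\pm cT^{H-1}$ therefore give $\Rk^{\rm tot}\gtrsim T^{2H-2}$.
\end{proof}

\begin{corollary}\label{c:hf}
For a continuous record on $[0,T]$ the minimax risk for $L^\circ$ has order $T^{-\beta/(\beta+1-H)}$. Along a sequence of designs with $T\to\infty$, the risk $\Rk$ has this order if and only if $\Delta=O(T^{-1/(2\beta+2-2H)})$. If $T^{-1/(2\beta+2-2H)}\le\Delta\le T^{-1/(2\beta+2)}$, then $\Rk\asymp\Delta^{2\beta}$.
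\end{corollary}
\begin{proof}
Since $\rho_k\le k$, we have $V(K)\gtrsim K^{2-2H}/T$, and the reverse bound holds if $2K\Delta\le1$. If $2K\Delta\ge1$, Lemma \ref{l:double} gives $V(C_*K)\gtrsim K^3\Delta/T$. With $K_c=T^{1/(2\beta+2-2H)}$ it follows that
\[\min\{K_c,\Delta^{-1}\}\lesssim K_*\lesssim\min\big\{K_c,\ \Delta^{-1}+(T/\Delta)^{1/(2\beta+3)}\big\}.\]
The right side is $o(K_c)$ if $\Delta K_c\to\infty$. Together with $h\le\Delta$ this proves the claims for discrete data.

A continuous record contains arbitrarily fine grids, which gives the upper bound for it. Its Kullback-Leibler divergences are the limits of those on dyadic grids. Hence the hypercube argument applies with $r_k=k+1/T$ and gives the lower bound.
\end{proof}

From now on $\Delta$ is fixed and we write $\Rk_n$ for $\Rk$. In this case
\begin{equation}\label{eq:Vfix}
V(K)\asymp\frac1n\sum_{k=1}^Kk^2\big(\|k\Delta\|+1/n\big)^{-\gamma}.
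\end{equation}
For rational $\Delta$ the gap $h$ does not tend to zero, so we assume that $\Delta$ is irrational. Let
\[\nu=\sup\{s:\ \liminf_{q\to\infty}q^s\|q\Delta\|=0\}\in[1,\infty].\]
Recall that $\nu=1$ for almost every $\Delta$ and, by Roth's theorem, for every algebraic irrational.

\begin{corollary}\label{c:exp}
With the right side read as zero for $\nu=\infty$,
\[\limsup_{n\to\infty}\frac{\log\Rk_n}{\log n}=-\frac{2\beta}{\max\{2\beta+3,\ 2\beta+2+(2H-1)\nu,\ \nu\}}.\]
\end{corollary}
\begin{proof}
Suppose that $\|q\Delta\|\gtrsim q^{-s}$ for all $q$, as is the case for $s>\nu$. Lemma \ref{l:design}(3) gives $h\lesssim n^{-1/s}$, and Lemma \ref{l:cf} in the Appendix gives $V(K)\lesssim K^{2+\max(1,s\gamma)}/n$. Hence
\begin{equation}\label{eq:up}
\Rk_n\lesssim n^{-2\beta/\max\{2\beta+3,\,2\beta+2+s\gamma,\,s\}}.
\end{equation}
Conversely, \eqref{eq:Vfix} always gives $K_*\lesssim n^{1/(2\beta+3)}$. For $0<s<\nu$ there are infinitely many $q$ with $\|q\Delta\|\le q^{-s}$. At $n=\lfloor q^s/2\rfloor$ we have $h\ge1/(2q)$. If $2\beta+2+s\gamma>s$, we also consider $n=\lfloor cq^{2\beta+2+s\gamma}\rfloor$ with $c$ small. There the term $k=q$ in \eqref{eq:Vfix} forces $K_*\le q$. At both sample sizes $\Rk_n\gtrsim q^{-2\beta}$. Now let $s\to\nu$.
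\end{proof}

For example, if $\beta=1$ and $\nu=4$, the exponent is $-2/5$ for all $H\le5/8$ and $-1/(4H)$ for $H\ge5/8$.

We turn to the constant. Put $b=3/(2\beta+3)$ and
\[W=\Big(\frac{\pi(\beta+3)(2\beta+3)R^2\,n}{\beta\,v_\alpha}\Big)^{1/(2\beta+3)},\qquad K_n=\frac W{2\pi},\qquad P_n(\alpha)=\frac{R^2W^{-2\beta}}b.\]
This is Pinsker's asymptotic risk when the coefficients $m_k$ are observed with independent Gaussian errors of variance $v_\alpha/n$. It is largest at $\alpha_*$. We write $P_n=P_n(\alpha_*)$, and until Theorem \ref{th:adapt} we take $W$, $K_n$, $f$ and $v=v_{\alpha}$ at $\alpha_*$. Direct integration gives
\begin{equation}\label{eq:int}
\begin{gathered}
\frac{vW^3}{\pi n}\int_0^1x^2(1-x^\beta)\,dx=P_n=R^2W^{-2\beta}+\frac{vW^3}{\pi n}\int_0^1x^2(1-x^\beta)^2dx,\\
\frac{vW^{2\beta+3}}{\pi n}\int_0^1x^{\beta+2}(1-x^\beta)\,dx=R^2.
\end{gathered}
\end{equation}

The following priors will be used three times. For $0<s\le1$ and $0<\theta<1$ put $K_{n,s}=s^{1/(2\beta+3)}K_n$, and choose a continuous periodic function $\underline f$ with $0<\underline f\le f$ and $\int_0^1\underline f=\theta v$. Under $\pi_{s,\theta}$ we let $\alpha=\alpha_*$, and the coefficients $m_k=\overline{m_{-k}}$, $1\le k<K_{n,s}$, are independent circular complex Gaussian variables with variances
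\[s_k^2=n^{-1}\underline f(k\Delta)\big((K_{n,s}/k)^\beta-1\big).\]
All other coefficients vanish.

\begin{lemma}\label{l:prior}
Under $\pi_{s,\theta}$, the variable $\mathcal E(L)$ is a sum of independent exponential variables with means $O(1/K_n)$, and its expectation tends to $\theta sR^2$. Uniformly in $1\le k<K_{n,s}$, the conditional variance of $m_k$ given $(Y_{t_j})$ and all $m_l$ with $|l|\ne k$ is at least
\[(1-o(1))\,n^{-1}\underline f(k\Delta)\big(1-(k/K_{n,s})^\beta\big).\]
The resulting lower bound on the Bayes risk for $L^\circ$ is $(\theta s^b-o(1))P_n$.
\end{lemma}
\begin{proof}
The real and imaginary parts of $m_k$ have prior variance $s_k^2/2$, and their Fisher informations $I',I''$ satisfy $I'+I''=4I_k$. Conditioning each on all other real coordinates, we find that the variance in question is at least
\[(2s_k^{-2}+I')^{-1}+(2s_k^{-2}+I'')^{-1}\ge(s_k^{-2}+I_k)^{-1}.\]
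Lemma \ref{l:info} gives $I_k\le(1+o(1))n/\underline f(k\Delta)$, which proves the variance bound. We have $|L_k|^2=(\alpha_*^2+4\pi^2k^2)|m_k|^2$, so the exponential variables have means $O(K_n^{2\beta+2}/n)=O(1/K_n)$. By Weyl's theorem the points $(k/K_{n,s},k\Delta)$ become equidistributed in $[0,1]\times\mathbb R/\mathbb Z$. The two limits thus follow from \eqref{eq:int} with $sR^2$ in place of $R^2$.
\end{proof}

\begin{theorem}\label{th:const}
Let $\Delta$ be irrational and $\kappa=\min\{2\beta+3,\,1/(2H-1)\}$, where $1/0=\infty$.
\begin{enumerate}
\item[(1)] We always have $\liminf_n\Rk_n/P_n\ge1$.
\item[(2)] The ratio $\Rk_n/P_n$ is bounded if and only if $\liminf_qq^\kappa\|q\Delta\|>0$.
\item[(3)] The ratio $\Rk_n/P_n$ tends to one if and only if $q^\kappa\|q\Delta\|\to\infty$.
\end{enumerate}
\end{theorem}

Under the condition in (3), the Hurst index enters the risk only through the variance of a single error $U_0$. The sample mean of the same errors has variance of order $n^{2H-2}$. By the Jarn\'ik-Besicovitch theorem \cite[Section 10.3]{Fa}, the steps that violate the condition form a set of Hausdorff dimension $2/(1+\kappa)=\max\{2-1/H,\,1/(\beta+2)\}$.

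\begin{proof}
(1) For each prior used below, $\mathcal E(L)$ is bounded by a constant plus a sum of independent exponential variables with means $O(1/K_n)$, and the expectation of this bound has upper limit less than $R^2$. By Chernoff's inequality, $L\notin\mathcal W$ then has probability $O(e^{-cK_n})$. Estimators may be projected onto $\mathcal W$, and $\E\|L\|_2^4$ is bounded. Hence $\Rk_n$ is at least the Bayes risk based on $(Y_{t_j})$ minus $o(P_n)$. Lemma \ref{l:prior} with $s=1$ and $\theta\uparrow1$ proves (1).

(2) Sufficiency is \eqref{eq:up} with $s=\kappa$. Suppose that $q^\kappa\|q\Delta\|\to0$ along a subsequence. If $\kappa=2\beta+3$, take $n=\lfloor1/(2\|q\Delta\|)\rfloor$. Then $h\ge1/(2q)$ and $n/q^{2\beta+3}\to\infty$, so the ratio is unbounded. If $\kappa=1/\gamma<2\beta+3$, take $n=\lfloor\Lambda q^{2\beta+3}\rfloor$ with $\Lambda$ fixed. The term $k=q$ in \eqref{eq:Vfix} shows that $q^{2\beta}V(q)\to\infty$. Thus eventually $K_*\le q$ and $\Rk_n/P_n\gtrsim\Lambda^{2\beta/(2\beta+3)}$, where $\Lambda$ is arbitrary.

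(3) \emph{Sufficiency.} Fix $\Lambda\ge1$ and let $J=\lceil\Lambda K_n\rceil$. Since $q^{2\beta+3}\|q\Delta\|\to\infty$, we have $\varepsilon_J\to0$. Consecutive denominators $q<q'$ of convergents of $\Delta$ satisfy $q'<1/\|q\Delta\|$, so $q'^\gamma=o(q)$. Lemma \ref{l:cf} therefore gives, for $0<x\le\frac12$ and $K\to\infty$,
\begin{equation}\label{eq:ui}
\frac1K\sum_{1\le k\le K,\ \|k\Delta\|\le x}\|k\Delta\|^{-\gamma}\lesssim x^{1-\gamma}+o(1).
\end{equation}
In particular, Lemma \ref{l:seq} applies. Construct $\hat\alpha$ with $\hat m=\Pi_J\hat Y$. By Proposition \ref{p:alpha}, $\E(\hat\alpha-\alpha)^2\lesssim J^{-2\beta-2}+J/n=o(P_n)$.

For $k\neq0$ we estimate $L_k$ by $\lambda_k(2\pi ik-\hat\alpha)y_k$, where $\lambda_k=(1-|k/K_n|^\beta)_+$. The error is
\begin{multline*}
\big[(\lambda_k-1)L_k+\lambda_k(2\pi ik-\alpha)c_k(U)\big]\\
+\lambda_k\big[(2\pi ik-\hat\alpha)(a_k+z_k)+(\alpha-\hat\alpha)(m_k+c_k(U))\big].
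\end{multline*}
Summed over $k\neq0$, the mean square of the second part is at most a constant times
\[K_n^2\big(J^{-2\beta-2}+\varepsilon_JJ/n\big)+\E(\hat\alpha-\alpha)^2+K_n/n\lesssim(\Lambda^{-2\beta-2}+o(1))P_n.\]
That of the first part is at most
\begin{equation}\label{eq:main}
R^2W^{-2\beta}+\sum_{k\ne0}\lambda_k^2(\alpha^2+4\pi^2k^2)\E|c_k(U)|^2.
\end{equation}
Since $g_\alpha\le g_{\alpha_*}$, we have $n\E|c_k(U)|^2\le f_n(k\Delta)$, where $f_n$ is the $n$th Fej\'er mean of $f$. Away from the integers $f_n\to f$ uniformly, and $f_n(k\Delta)\lesssim\|k\Delta\|^{-\gamma}$ by Lemma \ref{l:noise}. We use equidistribution for the terms with $\|k\Delta\|>x$ and \eqref{eq:ui} for the others, and let $x\downarrow0$. By \eqref{eq:int}, the expression \eqref{eq:main} is at most $(1+o(1))P_n$. Letting $\Lambda\to\infty$ gives $\limsup\Rk_n/P_n\le1$.

\emph{Necessity.} Suppose that $\|q\Delta\|\le C_0q^{-\kappa}$ for infinitely many $q$. We modify the prior along these $q$. Constants may now depend on $C_0$, but not on $s$, $\theta$ or the small parameter $\epsilon>0$.

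Assume first that $\kappa=1/\gamma<2\beta+3$. Here we move some energy to the resonant frequency $q$. Choose $n$ so that $K_n/q\to2$. Then $n\asymp q^{2\beta+3}$, and Lemma \ref{l:info} gives $I_q\lesssim n(\|q\Delta\|+1/n)^\gamma\lesssim n/q$. In $\pi_{1-\epsilon,\theta}$ replace $m_q$ by an independent symmetric variable $\pm u$, where
\[2(2\pi q)^{2\beta}(\alpha_*^2+4\pi^2q^2)u^2=\epsilon R^2.\]
The expectation of $\mathcal E(L)$ tends to $(\theta(1-\epsilon)+\epsilon)R^2<R^2$. The other frequencies still contribute at least $(\theta(1-\epsilon)^b-o(1))P_n$ to the Bayes risk. Given them and the data, $m_q$ has mean $u\tanh Z$, where $Z$ is half the log-likelihood ratio of the two signs. Given the sign, $Z$ has the law $N(\pm\iota,\iota)$ with $\iota\le4u^2I_q\lesssim\epsilon$. The expected conditional variance of $m_q$ is thus at least $u^2(1-\E Z^2)\ge u^2(1-C\epsilon)$. So the frequencies $\pm q$ contribute at least
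\[(1-C\epsilon)\epsilon R^2(2\pi q)^{-2\beta}\sim(1-C\epsilon)\,4^\beta b\epsilon P_n.\]
Letting $\theta\uparrow1$, we obtain for small $\epsilon$
\[\limsup_n\Rk_n/P_n\ge1+(4^\beta-1)b\epsilon-O(\epsilon^2)>1.\]

Now assume that $\kappa=2\beta+3$. Here we hide part of the signal in the gaps. Take $n=\lfloor cq^{2\beta+3}\rfloor$ with $c$ so small that $n\|q\Delta\|\le\frac12$ and $K_n\le q/4$. Passing to a subsequence, we may assume that the points $qt_j$, $j\le n$, always lie in the same one of the half circles $[0,\frac12]$ and $[-\frac12,0]$. Let $\psi$ be a smooth real periodic function that vanishes there and has $\psi_0=1$. Choose $x_1>0$ so small that $[x_1,1]$ carries a proportion $b_1>b$ of $\int_0^1x^2(1-x^\beta)dx$.

Draw $m$ from $\pi_{s,\theta}$, let $m^\sharp$ be its part with $|k|\ge x_1K_{n,s}$, and replace $m$ by
\[m(t)+\epsilon\,\psi(qt)\,m^\sharp(t).\]
The observations $Y_{t_j}$ do not change. The coefficients of $m^\sharp$ are multiplied by $1+\epsilon$, and new coefficients $\epsilon\psi_lm^\sharp_k$ appear at the distinct frequencies $k+lq$, $l\ne0$. By Lemma \ref{l:prior} the Bayes risk is at least $((1+2\epsilon b_1)\theta s^b-o(1))P_n$. In terms of the original draw, the new value of $\mathcal E$ is at most
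\[(1+\epsilon)^2\mathcal E(L)+C\epsilon^2q^{2\beta+2}\|m^\sharp\|_2^2.\]
As $\E\|m^\sharp\|_2^2\le(2+o(1))x_1^{-\beta}vK_n/n$, the expectation of this bound has upper limit at most $(1+\epsilon)^2\theta sR^2+C'\epsilon^2$. This is less than $R^2$ for $s=1-2\epsilon-C''\epsilon^2$ with a suitable $C''$. Letting $\theta\uparrow1$, we obtain for small $\epsilon$
\[\limsup_n\Rk_n/P_n\ge1+2(b_1-b)\epsilon-O(\epsilon^2)>1.\qedhere\]
\end{proof}

In the non-ergodic case $\alpha$ is found without any knowledge of the noise, and the constant depends on the noise only through its variance. This makes full adaptation possible.

\begin{theorem}\label{th:adapt}
Let $A\subset(0,\infty)$ and $\nu=1$. For all $H\in[\frac12,1)$ and $\sigma,\beta,R>0$, the estimator \eqref{eq:stein} satisfies
\[\lim_{n\to\infty}\ \sup_{\alpha\in A,\,L\in\mathcal W}\frac{\E\|\tilde L^\circ-L^\circ\|_2^2}{P_n(\alpha)}=1,\qquad\sup_{\alpha\in A,\,L\in\mathcal W}\E\|\tilde L-L\|_2^2\lesssim\Rk^{\rm tot}.\]
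\end{theorem}
\begin{proof}
By Theorem \ref{th:const}(1) only the upper bounds are needed. All estimates below are uniform in $\alpha$ and $L$, and $v$, $W$, $K_n$ are taken at the true $\alpha$. Since $\nu=1$, we have $\varepsilon_J\le n^{-2/3+o(1)}$, and \eqref{eq:ui} holds. Lemma \ref{l:seq} gives $y=\vartheta+\zeta$, where $\vartheta_k=m_k+a_k$ is deterministic, $\zeta=c(U)+z$, and $(\E|z|^{2p})^{1/p}\le n^{-4/3+o(1)}$ for each $p$.

Put $\omega=(\log n)^{-2}$ and $S_B=v\,\#B/n$. We claim that outside an event of probability $O(n^{-p})$ for every $p$, all blocks satisfy
\begin{equation}\label{eq:good}
\big||\zeta_B|^2-S_B\big|\le\omega S_B,\qquad|\langle\zeta_B,\vartheta_B\rangle|\le\omega|\vartheta_B|S_B^{1/2},\qquad|\hat v-v|\le\omega.
\end{equation}
For $c(U)$ in place of $\zeta$ and $\omega/2$ in place of $\omega$, the first two bounds follow from Proposition \ref{p:block} in the Appendix and Gaussian concentration. The probability of failure is $O(\exp(-c\omega^2k_0^c))$ per block. The vector $z$ can be added by Markov's inequality, because $S_B\gtrsim1/n$. For the third bound note that
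\[\big|\hat v^{1/2}-\|U\|_n\big|\le\|m_{>J}\|_n+\|\eta\|_n+\|\Pi_JU\|_n.\]
By Lemmas \ref{l:noise} and \ref{l:seq} and Proposition \ref{p:eta}, the square of the right side has $L^p$-norm $O(J^{-2}+n^{\gamma-1}+J/n)$ for each $p$. Splitting $f$ at $\|x\|=1/n$ shows that $\|\Sigma_U\|_{\rm op}\lesssim n^\gamma$. The Gaussian quadratic form $\|U\|_n^2-v$ thus has $L^p$-norm $O(n^{(\gamma-1)/2})$ for each $p$. Markov's inequality proves the claim. The exceptional event is negligible for the risk, since $\E\|\tilde L\|_2^4$ grows at most polynomially.

Assume \eqref{eq:good}. Let $\lambda$ be the shrinkage factor in \eqref{eq:stein} and $\lambda^*=|\vartheta_B|^2/(|\vartheta_B|^2+S_B)$. We have $|y_B|^2=(1+O(\omega))(|\vartheta_B|^2+S_B)$ and $\omega=o(1/\log n)$. Hence, for large $n$,
\[0\le\lambda\le\lambda^*,\qquad1-\lambda\le(1+2/\log n)(1-\lambda^*).\]
Since $\lambda^*$ minimises $x^2S_B+(1-x)^2|\vartheta_B|^2$, it follows that
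\[|\tilde m_B-\vartheta_B|^2=|\lambda\zeta_B-(1-\lambda)\vartheta_B|^2\le(1+o(1))\min_{x}\big\{x^2S_B+(1-x)^2|\vartheta_B|^2\big\}.\]
On the block starting at $k_i$ choose $x=(1-(k_i/K_n)^\beta)_+$. Then $1-x\le\min(1,|k/K_n|^\beta)$ for $k\in B$. The weights $\alpha^2+4\pi^2k^2$ are constant on each block up to a factor $1+o(1)$. Summing over the blocks, we obtain
\begin{multline*}
\sum_{k_0\le|k|\le J}(\alpha^2+4\pi^2k^2)|\tilde m_k-\vartheta_k|^2\\
\le(1+o(1))\Big[\frac{vW^3}{\pi n}\int_0^1x^2(1-x^\beta)^2dx+\big(RW^{-\beta}+O(J^{-\beta})\big)^2\Big].
\end{multline*}
Since $J^{-2\beta}\asymp n^{-2\beta/3}=o(P_n)$, this is $(1+o(1))P_n(\alpha)$ by \eqref{eq:int}.

The vector $a$ and the frequencies $|k|>J$ have weighted squared norm $O(J^{-2\beta})$. The noise at $0<|k|<k_0$ contributes $O(k_0^3/n)=n^{-1+o(1)}$. The effect of $\hat\alpha-\alpha$ is exponentially small by Proposition \ref{p:eta}. This proves the first statement. The second follows from $\E|\tilde L_0-L_0|^2\lesssim n^{2H-2}+o(P_n)$ and Theorem \ref{th:rate}.
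\end{proof}

\begin{remark}
The period and the interval $A$ are known throughout. Theorem \ref{th:adapt} makes no claim in the ergodic case, where our estimator of $\alpha$ uses $H$ and $\sigma$.
\end{remark}

\section{Appendix}
We use the following facts on continued fractions. If $p/q$ is a convergent of the irrational number $\Delta$ and $q'$ is the next denominator, then $|q\Delta-p|<1/q'$, and $\|k\Delta\|>1/(2q')$ for $1\le k<q'$. The next lemma is a variant of \cite[Lemma 1]{JR}.

\begin{lemma}\label{l:cf}
If $q\le K<q'$ and $0<x\le\frac12$, then
\[\sum_{1\le k\le K,\ \|k\Delta\|\le x}\|k\Delta\|^{-\gamma}\lesssim K\big(x^{1-\gamma}+q'^\gamma/q\big).\]
\end{lemma}
\begin{proof}
Write $kp\equiv r\pmod q$ with $-q/2<r\le q/2$. Each $r$ occurs at most $2K/q$ times, and $|k\Delta-kp/q|<1/q$. If $|r|\ge2$, then $\|k\Delta\|\ge(|r|-1)/q$. These terms contribute at most $4(K/q)\sum_{1\le i\le xq}(q/i)^\gamma\lesssim Kx^{1-\gamma}$. There are at most $6K/q$ other terms, each bounded by $(2q')^\gamma$.
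\end{proof}

\begin{proposition}\label{p:block}
Let $\nu=1$. For a block $B$ in \eqref{eq:stein} with smallest positive element $k$, let $\Sigma_B$ be the covariance matrix of $(c_l(U))_{l\in B}$. There is $c>0$ such that, uniformly in $B$ and $\alpha\in A$,
\[\Big|\frac{n\tr\Sigma_B}{\#B}-v_\alpha\Big|+\frac{n\|\Sigma_B\|_{\rm op}}{\#B}\lesssim k^{-c}.\]
\end{proposition}
\begin{proof}
Fix $1<s<3/(2+\gamma)$, so that $s\gamma<1$, and put $\delta=k^{-s}$. Since $k_0\le k\le n^{1/3}$, we have $\#B=k^{1-o(1)}$, and $\|l\Delta\|\ge\delta$ for all $l\in B$ once $n$ is large.

We have $n\tr\Sigma_B=\sum_{l\in B}f_n(l\Delta)$, where $f_n$ is the Fej\'er mean of $f$. The Fej\'er kernel at $u\in[-\frac12,\frac12]$ is $O(\min(n,1/(nu^2)))$. Splitting the convolution at $|u|=\delta/2$ and using the bound on $f'$, we get
\[|f_n(x)-f(x)|\lesssim n^{-1}\delta^{-2-\gamma}\log n\lesssim n^{-c}\qquad(\|x\|\ge\delta).\]
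The function $f1_{\{\|x\|\ge\delta\}}$ has integral $v_\alpha-O(\delta^{1-\gamma})$ and variation $O(\delta^{-\gamma}\log k)$. Since $\nu=1$, any $N$ consecutive multiples of $\Delta$ have discrepancy at most $N^{-1+o(1)}$ \cite[Chapter 2, Theorem 3.2]{KN}. Koksma's inequality \cite[Chapter 2, Theorem 5.1]{KN} bounds the difference between the average and the integral by variation times discrepancy, here by $k^{s\gamma-1+o(1)}$. This proves the bound on the trace.

For a unit vector $(a_l)_{l\in B}$ put $\Phi(x)=\sum_la_lD(x/\Delta-l)$. Then
\[\E\Big|\sum_la_lc_l(U)\Big|^2=\int_0^1|\Phi|^2f,\qquad\int_0^1|\Phi|^2\le\frac{\|G\|_{\rm op}}n\le\frac2n\]
by Lemma \ref{l:seq}. The region $\|x\|\ge\delta/2$ therefore contributes $O(\delta^{-\gamma}/n)$. On its complement $|\Phi|^2\lesssim\#B\,(n\delta)^{-2}$. The contribution from there is $O(\#B\,n^{-2}\delta^{-1-\gamma})$, which is also $O(\delta^{-\gamma}/n)$, because $\#B/\delta\le k^{1+s}\le n$. Hence $n\|\Sigma_B\|_{\rm op}/\#B\le k^{s\gamma-1+o(1)}$.
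\end{proof}

\begin{thebibliography}{99}
\bibitem{BESV} S. Bajja, K. Es-Sebaiy and L. Viitasaari, Least squares estimator of fractional Ornstein-Uhlenbeck processes with periodic mean, \emph{J. Korean Statist. Soc.} 46 (2017), 608--622.
\bibitem{BEF} R. Belfadli, K. Es-Sebaiy and F.-E. Farah, Statistical analysis of the non-ergodic fractional Ornstein-Uhlenbeck process with periodic mean, arXiv:2009.00052.
\bibitem{CT} L. Cavalier and A. B. Tsybakov, Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation, \emph{Math. Methods Statist.} 10 (2001), 247--282.
\bibitem{CKM} P. Cheridito, H. Kawaguchi and M. Maejima, Fractional Ornstein-Uhlenbeck processes, \emph{Electron. J. Probab.} 8 (2003), no. 3.
\bibitem{DFK} H. Dehling, B. Franke and T. Kott, Drift estimation for a periodic mean reversion process, \emph{Stat. Inference Stoch. Process.} 13 (2010), 175--192.
\bibitem{DFW} H. Dehling, B. Franke and J. H. C. Woerner, Estimating drift parameters in a fractional Ornstein Uhlenbeck process with periodic mean, \emph{Stat. Inference Stoch. Process.} 20 (2017), 1--14.
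\bibitem{Ef} S. Efromovich, How to overcome the curse of long-memory errors, \emph{IEEE Trans. Inform. Theory} 45 (1999), 1735--1741.
\bibitem{EP} S. Efromovich and M. S. Pinsker, A learning algorithm for nonparametric filtering, \emph{Automat. Remote Control} 45 (1984), 1434--1440.
\bibitem{Fa} K. Falconer, \emph{Fractal Geometry}, 2nd ed., Wiley, 2003.
\bibitem{Gr} K. Gr\"ochenig, Reconstruction algorithms in irregular sampling, \emph{Math. Comp.} 59 (1992), 181--194.
\bibitem{HH} P. Hall and J. D. Hart, Nonparametric regression with long-range dependence, \emph{Stochastic Process. Appl.} 36 (1990), 339--351.
\bibitem{HRR} P. Hall, J. Reimann and J. Rice, Nonparametric estimation of a periodic function, \emph{Biometrika} 87 (2000), 545--557.
\bibitem{JR} I. M. Johnstone and M. Raimondo, Periodic boxcar deconvolution and Diophantine approximation, \emph{Ann. Statist.} 32 (2004), 1781--1804.
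\bibitem{KP} V. Konev and S. Pergamenchtchikov, Robust model selection for a semimartingale continuous time regression from discrete data, \emph{Stochastic Process. Appl.} 125 (2015), 294--326.
\bibitem{KN} L. Kuipers and H. Niederreiter, \emph{Uniform Distribution of Sequences}, Wiley, 1974.
\bibitem{KR} R. Kulik and M. Raimondo, Wavelet regression in random design with heteroscedastic dependent errors, \emph{Ann. Statist.} 37 (2009), 3396--3430.
\bibitem{MV} H. L. Montgomery and R. C. Vaughan, Hilbert's inequality, \emph{J. London Math. Soc. (2)} 8 (1974), 73--82.
\bibitem{Pi} M. S. Pinsker, Optimal filtering of square-integrable signals in Gaussian noise, \emph{Probl. Inf. Transm.} 16 (1980), 120--133.
\bibitem{Sh} R. Shevchenko, \emph{Limit Theorems and Statistical Inference for Solutions of Some Stochastic (Partial) Differential Equations}, dissertation, TU Dortmund, 2019.
\bibitem{SW} R. Shevchenko and J. H. C. Woerner, Inference for fractional Ornstein-Uhlenbeck type processes with periodic mean in the non-ergodic case, arXiv:1903.08033.
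\bibitem{Ts} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.
\end{thebibliography}

\end{document}
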